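\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{An exact birth-death dual without a sign problem\\ for the noisy Lorenz system and related polynomial diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moment duality is studied for stochastic differential equations on $\mathbb{R}^d$ with nondegenerate additive noise and a polynomial drift obeying $x\cdot b(x)\le\alpha+\beta|x|^2$. Either the noise is isotropic or the drift is at most quadratic. We first show that, for the noisy Van der Pol and Lorenz models, the signed Feynman-Kac formula behind the duality-based Kalman filter reads $\infty-\infty$ for every time interval and every initial state with nonzero coordinates. An exact duality is then constructed. The dual is a birth-death process in a random environment. It carries a polynomial whose mean is the required moment, as a function of the initial state in a prescribed ball, and none of its jumps increases a suitable norm of this polynomial. If $\beta<0$, as for the Lorenz system, the variance is bounded uniformly in the time interval $\tau$ and the noise strength $\varepsilon\le1$, and the mean number of jumps is $O(\tau/\varepsilon)$. For isotropic noise the environment is a single scalar diffusion, and it also turns the signed formula into a correct iterated expectation.
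\end{abstract}

\maketitle

\section{Introduction}

A duality relation expresses expectations of one Markov process through another one \cite{Liggett,JansenKurt}. In the classical example, the moments of the Wright-Fisher diffusion are obtained by counting the ancestors of a sample. Ohkubo \cite{Ohkubo2013} extended this idea to equations with polynomial coefficients, by attaching a sign and a Feynman-Kac weight to each path of a birth-death process. He then built a nonlinear Kalman filter, the DuKF, in which the dual is simulated once and reused for all initial states \cite{Ohkubo2014}. It performed well on a noisy Van der Pol model, but for the Lorenz system only very short observation intervals could be handled. Reference \cite{Ohkubo2014} left open what controls the cost of the pre-calculation, whether chaos is to blame, and whether importance sampling can help.

Rigorous dualities for general polynomial drifts are known when the noise is of Wright-Fisher type. Signed weights were controlled in that setting by Athreya and Tribe \cite{AthreyaTribe}. The Bernstein duality of Cordero, Hummel and Schertzer \cite{CHS} avoids Feynman-Kac weights by attaching a polynomial to a branching-coalescing process, and it has recently been extended to several types \cite{Hummel,Angtuncio}. These constructions need a compact interval or simplex, and a noise that degenerates on its boundary. Additive noise on $\mathbb{R}^d$ offers neither. To our knowledge, no birth-death dual with integrable weights has been available for the two models of Ref.~\cite{Ohkubo2014}.

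Here we construct such a dual. The drift is polynomial with $x\cdot b(x)\le\alpha+\beta|x|^2$. The noise is additive and nondegenerate, and it must be isotropic unless the drift is at most quadratic. There are three results.
\begin{enumerate}
\item For both models of Ref.~\cite{Ohkubo2014}, and initial states with nonzero coordinates, the signed weight is not integrable for any time interval (Theorem~\ref{th:div}). This failure does not require chaos, and importance sampling cannot remove it.
\item There is an exact duality for all times, with no Feynman-Kac weight and with finite variance (Theorem~\ref{th:main}). If $\beta<0$, the variance is bounded in time and the mean number of jumps grows at most linearly. This covers the Lorenz system with any nondegenerate additive noise.
\item For isotropic noise, the signed formula becomes correct when a martingale factor is inserted and the average over the dual is taken first (Theorem~\ref{th:signed}).
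\end{enumerate}

Several ingredients are borrowed. A polynomial-valued dual is the idea of Ref.~\cite{CHS}, and duals in random environments appear in Ref.~\cite{CorderoVechambre}. Our environment comes from the skew-product decomposition of Brownian motion \cite{WarrenYor,MMU}. The norm estimates adapt optimal quantum cloning \cite{Werner} and its link with the quantum de Finetti theorem \cite{CKMR,Chiribella,Harrow}. The new steps are to confine a nonlinear equation exactly inside a ball of autonomous random radius, and to find norms on that ball for which both births and deaths are contractions.

Section II fixes the model. Section III reviews the signed duality and proves its divergence. The new dual is constructed in Sec.~IV, and the main results are proved in Sec.~V. Section VI discusses the role of chaos and the limitations.

\section{Model}

\subsection{State equation}

We consider
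\begin{align}
dX_t=b(X_t)\,dt+\sqrt{\varepsilon}\,Q^{1/2}dW_t,\qquad X_0=x\in\mathbb{R}^d,
\label{sde}
\end{align}
where $b$ is a polynomial of degree at most $p$, with $p\ge1$. We take $0<\varepsilon\le1$ and a constant matrix $Q\ge I$; every positive definite covariance can be written as $\varepsilon Q$ in this way. The standing assumption is
\begin{align}
x\cdot b(x)\le\alpha+\beta|x|^2\ \text{ for all }x,\qquad\text{and either }Q=I\text{ or }p\le2.
\tag{H}
\end{align}
Under (H), Eq.~\eqref{sde} has a unique global solution with finite moments. The constant $\alpha$ may be increased freely.

\subsection{Examples}

The Van der Pol and Lorenz drifts are
\begin{align}
b(x)&=\bigl(x_2,\ c_0(1-x_1^2)x_2-x_1\bigr),\label{vdp}\\
b(x)&=\bigl(c_1(x_2-x_1),\ c_2x_1-x_2-x_1x_3,\ x_1x_2-c_3x_3\bigr),\label{lorenz}
\end{align}
with positive parameters. For Eq.~\eqref{vdp} with a diagonal covariance, as in Ref.~\cite{Ohkubo2014}, rescaling the coordinates gives $Q=I$. The quartic term of $x\cdot b$ stays nonpositive, so (H) holds with some $\beta>0$.

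For Eq.~\eqref{lorenz}, move the origin to $(0,0,c_1+c_2)$. Then
\begin{align*}
x\cdot b=-c_1x_1^2-x_2^2-c_3x_3^2-c_3(c_1+c_2)x_3,
\end{align*}
and (H) holds with $\beta<0$ for every $Q$. The same is true of any energy-conserving quadratic drift with strict linear damping and constant forcing, such as the Lorenz-96 model.

\subsection{Filtering task}

A linear function of $X$ is measured at intervals $\tau$, with nondegenerate Gaussian errors. The DuKF stores a Gaussian law. Its forecast step integrates
\begin{align}
u(x)=\E_x[f(X_\tau)],\qquad f=x_i\ \text{ or }\ x_ix_j,
\end{align}
against this law, and the Kalman update is applied to the resulting mean and covariance. With the true functions $u$, we call this recursion the exact-moment filter. The pre-calculation has to deliver $u$ as a function of $x$.

\section{The signed duality and its divergence}

Let $L$ be the generator of Eq.~\eqref{sde}. For multi-indices $n$, write $Lx^n=\sum_{n'}G(n,n')x^{n'}$ and $|n|=\sum_in_i$. Regard $n_i$ as the number of particles of species $\mathsf{X}_i$. Up to fictitious jumps and a rescaling of time, the dual $n(s)$ of Refs.~\cite{Ohkubo2013,Ohkubo2014} jumps from $n$ to $n'\ne n$ at rate $|G(n,n')|$. It does not explode, because its upward jumps are bounded and have total rate $O(|n|)$. Its weight is
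\begin{align}
w(x)=\prod_{\text{jumps}}\operatorname{sgn}G\ \exp\Bigl(\int_0^\tau V(n(s))\,ds\Bigr)\,x^{n(\tau)},
\qquad V(n)=G(n,n)+\sum_{n'\ne n}|G(n,n')|,
\end{align}
and the proposed identity is
\begin{align}
\E_x\bigl[X_\tau^{n(0)}\bigr]\overset{?}{=}\E_n[w(x)].
\label{formal}
\end{align}
A path $n^0,\dots,n^k$ contributes
\begin{align}
\prod_{i=1}^kG(n^{i-1},n^i)\ \exp\Bigl(\int_0^\tau G(n(s),n(s))\,ds\Bigr)\,x^{n^k}\,ds_1\cdots ds_k
\label{path}
\end{align}
to the right-hand side, where $s_1<\dots<s_k$ are its jump times.

\begin{theorem}\label{th:div}
Let $b$ be given by Eq.~\eqref{vdp} or \eqref{lorenz}, in the original coordinates or in those of Sec.~II\,B. If $\tau>0$, $n(0)\ne0$ and all $x_i\ne0$, then the positive and negative parts of $w(x)$ both have infinite expectation.
\end{theorem}

\begin{proof}
Both models have the reactions (i) $\mathsf X_1\to\mathsf X_2$ and (ii) $2\mathsf X_1\to\emptyset$. The first also has (iii) $\mathsf X_2\to2\mathsf X_1+\mathsf X_2$. The second has (iv) $\mathsf X_2\to\mathsf X_1+\mathsf X_3$ and (v) $\mathsf X_3\to\mathsf X_1+\mathsf X_2$. The rate of (ii) is proportional to $n_1(n_1-1)$, and the other rates are proportional to the number of reactant particles. Among these reactions, $G$ is negative only for (iii) and (iv). Define the following sequences:
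\begin{center}
\begin{tabular}{l|c|c}
 & block & cycle\\ \hline
Van der Pol & (iii), (i) & (iii), (ii)\\
Lorenz & (iv), (i), (iv), (v), (i) & (iv), (v), (ii)
\end{tabular}
\end{center}
A block is possible whenever $n_2\ge1$, and it adds one particle of each species. A cycle restores the state and reverses the sign.

Use at most one jump to reach $n_2\ge1$. Then perform $j$ blocks, followed by $j$ or $j+1$ cycles. Below, $c,C>0$ do not depend on $j$. The path has $k\le Cj$ jumps and at most $Cj$ particles. Every rate in the $i$th block is at least $ci$. Every rate in a cycle is at least $cj$, and that of (ii) is at least $cj^2$. Since $j!\ge(j/e)^j$, the product of the rates is at least $c^jj^{k-1+j}$.

We have $|G(n,n)|\le C|n|$, so the other two factors in Eq.~\eqref{path} have modulus at least $c^j$. The jump times give the volume $\tau^k/k!\ge c^jj^{-k}$. The contribution therefore has modulus at least $c^jj^{j-1}$, which is unbounded in $j$. The two choices of the number of cycles give opposite signs.
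\end{proof}

Importance sampling of the paths leaves the first absolute moment unchanged. Hence the sample means are almost surely unbounded under every such scheme. A finite run over a short interval may never meet the offending paths, so this does not conflict with the numerical results of Ref.~\cite{Ohkubo2014}.

\section{Dual process in a random environment}

\subsection{Basic concept}

The construction starts from the splitting $I=yy^{\mathrm T}+(I-yy^{\mathrm T})$ of the noise covariance, where $x=Ry$ and $|y|\le1$. The first part is a random dilation, which is assigned to the radius $R$. The second part keeps $y$ in the unit ball. If $R$ has enough outward drift, the drift of $y$ points inward. Given the path of $R$, the process $y$ is then a diffusion on a compact set, with polynomial coefficients.

A cube cannot replace the ball. The Lorenz field has outward speed of order $R^2$ on the faces of a cube of size $R$, so an enclosing cube would blow up in finite time. The Bernstein coefficients used on cubes and simplices are thus unavailable, and we need other norms.

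\subsection{Clifford formalism}

Choose traceless Hermitian $D\times D$ matrices $\Gamma_1,\dots,\Gamma_d$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}$, where $D=\max(2,2^{\lfloor d/2\rfloor})$. For $d\le3$ these are Pauli matrices. Put $\nu=D^2$, so that $\nu\ge d+1$.

Let $\mathcal P_N$ be the real polynomials in $y$ of degree at most $N$. For $(\xi_0,\xi)\in\mathbb{R}^{1+d}$, write
\begin{align*}
\ell(y)=\xi_0+\xi\cdot y,\qquad a=\xi_0+\xi\cdot\Gamma .
\end{align*}
Polarization identifies $\mathcal P_N$ with the $N$th symmetric power of $\mathbb{R}^{1+d}$, which is spanned by the powers $\ell^N$. So there is a unique linear map $A_N$ with
\begin{align}
A_N(\ell^N)=a^{\otimes N}.
\end{align}
Explicitly, $A_N(y^n)$ is the average of $\Gamma_1^{\otimes n_1}\otimes\cdots\otimes\Gamma_d^{\otimes n_d}\otimes1^{\otimes(N-|n|)}$ over all orderings of the factors. Products of polynomials correspond to symmetrized tensor products.

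We also allow matrix coefficients. For $F=\sum_nF_ny^n$ of degree at most $N$, set $A_N(F)=\sum_nF_n\otimes A_N(y^n)$ and
\begin{align}
\|F\|_N=\|A_N(F)\|,\qquad\|F\|_\infty=\sup_{|y|\le1}\|F(y)\|,\qquad[F]=\sum_n\|F_n\|,
\end{align}
with operator norms on the right. For $|y|\le1$, the matrix $\rho_y=(1+y\cdot\Gamma)/D$ is positive semidefinite with unit trace, and $\tr(a\rho_y)=\ell(y)$. Hence $F(y)$ is the partial expectation of $A_N(F)$ in the state $\rho_y^{\otimes N}$, and
\begin{align}
\|F\|_\infty\le\|F\|_N\le[F].
\label{norms}
\end{align}
These large matrices occur only in the proofs.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A unital completely positive map does not increase the operator norm, even after tensoring with the identity map of a matrix algebra \cite{Paulsen}.
\item[(F2)] A linear map $\Psi$ on matrices is completely positive if $\sum_{k,l}E_{kl}\otimes\Psi(E_{kl})\ge0$, where $E_{kl}$ are the matrix units \cite{Choi}.
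\item[(F3)] On $(\mathbb{C}^D)^{\otimes N}$, the sum of transpositions $J=\sum_{j<N}(j\,N)$ satisfies $J\ge1-D$. Indeed, the eigenvalues of this Jucys-Murphy element are contents (column minus row) of boxes of Young diagrams \cite{OV}, and by Schur-Weyl duality only diagrams with at most $D$ rows occur.
\end{enumerate}

\subsection{Death and birth operators}

Define
\begin{align}
\Lambda=\sum_{i,j}(\delta_{ij}-y_iy_j)\partial_i\partial_j-\nu\,y\cdot\nabla,\qquad
\mu_N=N(N-1+\nu),\qquad
\mathsf D_N=1+\frac{\Lambda}{\mu_N}.
\end{align}
On homogeneous polynomials of degree $N$ we have $\Lambda=\Delta-\mu_N$. Thus $\mathsf D_N$ maps $\mathcal P_N$ into $\mathcal P_{N-1}$.

\begin{lemma}\label{le:death}
If $N\ge1$ and $F$ is a matrix polynomial of degree at most $N$, then $\|\mathsf D_NF\|_{N-1}\le\|F\|_N$.
\end{lemma}

\begin{proof}
Let $\tr_N$ be the partial trace over the last factor. By (F3), the map
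\begin{align*}
\Phi(A)=\frac{\tr_N\bigl[(J+D)^{1/2}A\,(J+D)^{1/2}\bigr]}{N-1+\nu}
\end{align*}
is well defined and completely positive. It is unital, because $\tr_N(j\,N)=1$ and $\tr_N1=D$. Since $a^{\otimes N}$ commutes with $J$,
\begin{align*}
(N-1+\nu)\,\Phi(a^{\otimes N})=\sum_{j=1}^{N-1}a^{\otimes(j-1)}\otimes a^2\otimes a^{\otimes(N-1-j)}+\nu\xi_0\,a^{\otimes(N-1)}.
\end{align*}
The anticommutation relations give $a^2=\xi_0^2+|\xi|^2+2\xi_0\,\xi\cdot\Gamma$. The corresponding affine function is $\ell^2+|\xi|^2-(\xi\cdot y)^2$. Using also $\xi_0=\ell-\xi\cdot y$, we see that the right-hand side is the image under $A_{N-1}$ of
\begin{align*}
(N-1+\nu)\ell^N+(N-1)\bigl(|\xi|^2-(\xi\cdot y)^2\bigr)\ell^{N-2}-\nu(\xi\cdot y)\ell^{N-1}
=(N-1+\nu)\ell^N+\frac{\Lambda\ell^N}{N}.
\end{align*}
By linearity, $\Phi A_N=A_{N-1}\mathsf D_N$. Now apply (F1).
\end{proof}

The next lemma is a form of the quantum de Finetti theorem. Put $K=2\nu p^2$.

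\begin{lemma}\label{le:finetti}
If $F$ is a matrix polynomial of degree at most $p$ and $r\ge K$ is an integer, then $\|F\|_r\le e^{K/r}\|F\|_\infty$.
\end{lemma}

\begin{proof}
We first show that
\begin{align}
\limsup_{N\to\infty}\|F\|_N\le\|F\|_\infty .
\label{classical}
\end{align}
Let $S_i=A_N(y_i)$, the mean of $\Gamma_i$ over the $N$ factors. Then $\|\xi\cdot S\|\le|\xi|$ and $\|S_iS_j-S_jS_i\|\le2/N$. Expanding the product gives $\|A_N(y^n)-S_1^{n_1}\cdots S_d^{n_d}\|=O(1/N)$ for fixed $n$. Work in the $C^*$-algebra of bounded sequences indexed by $N$, modulo null sequences, whose norm is the limit superior. There the $S_i$ are commuting self-adjoint elements. A point $y$ of their joint spectrum satisfies $|\xi\cdot y|\le|\xi|$ for all $\xi$, so $|y|\le1$. The spectral theorem gives Eq.~\eqref{classical}.

Next, $\Lambda$ is the Laplacian of the unit sphere $S^\nu\subset\mathbb{R}^{\nu+1}$, acting on functions of the first $d$ coordinates. At each point it is a sum of $\nu$ second derivatives along great circles. On a great circle, $F$ is a trigonometric polynomial of degree at most $p$. Bernstein's inequality therefore gives $\|\Lambda F\|_\infty\le\nu p^2\|F\|_\infty$. Since $\mu_j\ge j^2$, the operator $\mathsf D_j$ with $j>r$ is invertible on polynomials of degree at most $p$, and its inverse has norm at most $e^{K/j^2}$ for $\|\cdot\|_\infty$.

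Consequently $F^{(N)}=\mathsf D_N^{-1}\cdots\mathsf D_{r+1}^{-1}F$ converges coefficientwise to some $F^{(\infty)}$ with $\|F^{(\infty)}\|_\infty\le e^{K/r}\|F\|_\infty$. Lemma~\ref{le:death} and Eq.~\eqref{norms} give
\begin{align*}
\|F\|_r\le\|F^{(N)}\|_N\le\|F^{(\infty)}\|_N+[F^{(N)}-F^{(\infty)}].
\end{align*}
Let $N\to\infty$ and use Eq.~\eqref{classical}.
\end{proof}

\begin{lemma}\label{le:birth}
Let $\eta\ge0$ and $\gamma>0$. Let $v$ be a polynomial vector field of degree at most $p$ with
\begin{align}
y\cdot v(y)\le\eta(1-|y|^2)-\gamma|y|^2\qquad(|y|\le1).
\label{inward}
\end{align}
Suppose that $\lambda\ge2\eta+2\gamma+\|v\|_\infty^2/\gamma$, and that $r\ge2K\lambda/\gamma$ is an integer. Then, for $N\ge1$ and $P\in\mathcal P_N$,
\begin{align}
\Bigl\|P+\frac{v\cdot\nabla P}{N\lambda}\Bigr\|_{N+r-1}\le\|P\|_N .
\end{align}
\end{lemma}

\begin{proof}
Put $T(y)=y+v(y)/\lambda$. On the ball,
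\begin{align*}
|T(y)|^2\le|y|^2+\frac{2\eta}{\lambda}(1-|y|^2)-\frac{2\gamma}{\lambda}|y|^2+\frac{\gamma}{\lambda}\le1-\frac{\gamma}{\lambda},
\end{align*}
because the middle expression is nondecreasing in $|y|$. The matrix polynomial $F=\sum_i\Gamma_i^{\mathrm T}T_i$ has $\|F(y)\|=|T(y)|\le e^{-\gamma/(2\lambda)}$. Lemma~\ref{le:finetti} gives $\|F\|_r\le1$.

For $D\times D$ matrices $E$, define the unital map
\begin{align*}
\Psi(E)=\frac1D\Bigl(\tr(E)\,1+\sum_i\tr(E\Gamma_i)\,A_r(T_i)\Bigr).
\end{align*}
The matrix in (F2) equals $(1+A_r(F))/D$. It is positive semidefinite, since $A_r(F)$ is Hermitian with norm at most one. So $\Psi$ is completely positive. Moreover $\Psi(a)=A_r(\ell\circ T)$.

Apply $\Psi$ to the first of $N$ tensor factors, and then average over the permutations of the resulting $N+r-1$ factors. This unital completely positive map sends $a^{\otimes N}$ to the image under $A_{N+r-1}$ of
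\begin{align*}
(\ell\circ T)\,\ell^{N-1}=\ell^N+\frac{v\cdot\nabla\ell^N}{N\lambda}.
\end{align*}
Linearity and (F1) finish the proof.
\end{proof}

\subsection{The environment}

Assume (H). Fix a polynomial $f$ and an integer $N_0\ge\max(1,\deg f)$. Put
\begin{align*}
g=2p+12,\qquad q=2d+4,\qquad m=(2g+2)(q+1)+2N_0,
\end{align*}
and increase $\alpha$ so that $\alpha\ge m+1$. Let $\gamma=|\beta|/4$ if $\beta<0$, and $\gamma=1$ otherwise.

The anisotropic part of the noise will move the center of the ball:
\begin{align}
dZ_t=-\theta Z_t\,dt+\sqrt\varepsilon\,(Q-I)^{1/2}d\widetilde B_t,\qquad Z_0=0.
\label{Z}
\end{align}
If $Q=I$, then $Z\equiv0$. Let $b_z(x)=b(x+z)+\theta z$. For all values $z$ taken by $Z$, we have
\begin{align}
x\cdot b_z(x)\le\alpha_z+\beta_z|x|^2,\qquad
\alpha_z=\alpha+C_2(|z|^2+|z|^4),\qquad\beta_z=\beta+\gamma+C_1|z|^2.
\label{shifted}
\end{align}
For $Q=I$ this follows from (H), with $C_1=C_2=0$. For $p\le2$ it follows from (H), the bound $|b(x+z)-b(x)|\le C|z|(1+|x|+|z|)$, and Young's inequality. Only $C_2$ depends on $\theta$. We may therefore set $\kappa=\gamma/\tr Q$ and $\theta=mC_1/\kappa+2\kappa\|Q\|$.

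The radius starts from a given $R_0>0$ and solves
\begin{align}
dR_t=\Bigl(h_tR_t+\frac{\varepsilon\nu}{2R_t}\Bigr)dt+\sqrt\varepsilon\,dB_t,\qquad
h_t=\frac{\alpha_{Z_t}}{R_t^2}+\beta_{Z_t}+\gamma .
\label{R}
\end{align}
Here $B$ and $\widetilde B$ are independent Brownian motions, and $\mathcal F$ denotes the $\sigma$-field generated by their whole paths. For $Q=I$, the process $R^2$ is a Cox-Ingersoll-Ross diffusion.

Write $\Xi_t=R_t+R_t^{-1}+|Z_t|$. From now on, constants $C$ and $c$ are independent of time, $\varepsilon$ and $R_0$, unless stated otherwise.

\begin{lemma}\label{le:env}
The radius reaches neither $0$ nor $\infty$, and $\E\,\Xi_t^m\le Ce^{ct}\,\Xi_0^m$ with $c\ge0$. If $\beta<0$, one can take $c=0$.
\end{lemma}

\begin{proof}
The generator $\mathcal A$ of $(R,Z)$ satisfies
\begin{align*}
\mathcal AR^k=k\bigl[\alpha_z+\tfrac{\varepsilon}{2}(\nu+k-1)\bigr]R^{k-2}+k(\beta_z+\gamma)R^k .
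\end{align*}
For $k=-m$ the square bracket is at least $(m+1)/2$, and $\beta_z\ge\beta$. Hence $\mathcal AR^{-m}\le C-R^{-m}$. Also
\begin{align*}
\mathcal Ae^{\kappa|z|^2}\le\bigl(\kappa\tr Q+(2\kappa^2\|Q\|-2\theta\kappa)|z|^2\bigr)e^{\kappa|z|^2}\le(\gamma-mC_1|z|^2)\,e^{\kappa|z|^2}.
\end{align*}
For $U=R^me^{\kappa|z|^2}$, Young's inequality applied to the $R^{m-2}$ term now gives
\begin{align*}
\mathcal AU\le m(\beta+3\gamma)U+C\alpha_z^{m/2}e^{\kappa|z|^2}.
\end{align*}
The vector $Z_t$ is centered Gaussian with covariance at most $I/(4\kappa)$, so the last term has bounded expectation. The claims follow by localization and Gronwall's inequality, since $\beta+3\gamma<0$ when $\beta<0$.
\end{proof}

Define the vector field and the generator
\begin{align}
v_t(y)=\frac{b_{Z_t}(R_ty)}{R_t}-h_ty,\qquad
\mathcal L_t=\frac{\varepsilon}{2R_t^2}\Lambda+v_t\cdot\nabla .
\end{align}
By Eq.~\eqref{shifted}, $v_t$ satisfies Eq.~\eqref{inward} with $\eta=\eta_t:=\alpha_{Z_t}/R_t^2$.

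\begin{lemma}\label{le:skew}
Let $|x|<R_0$, and let $W'$ be a Brownian motion independent of $\mathcal F$. The solution of
\begin{align}
dY_t=\Bigl(v_t(Y_t)-\frac{\varepsilon\nu}{2R_t^2}Y_t\Bigr)dt+\frac{\sqrt\varepsilon}{R_t}(I-Y_tY_t^{\mathrm T})^{1/2}dW'_t,\qquad Y_0=\frac{x}{R_0},
\end{align}
stays in the open unit ball, and $Z_t+R_tY_t$ has the law of the solution of Eq.~\eqref{sde}.
\end{lemma}

\begin{proof}
The coefficients are smooth in $y$ inside the ball, so there is a unique strong solution up to the exit time. Given $\mathcal F$, its generator is $\mathcal L_t$. Equation~\eqref{inward} and $\nu-1\ge d$ imply
\begin{align*}
\mathcal L_t\bigl(-\log(1-|y|^2)\bigr)=\frac{2y\cdot v_t+\varepsilon R_t^{-2}\bigl(d-(\nu-1)|y|^2\bigr)}{1-|y|^2}\le2\eta_t+\frac{\varepsilon d}{R_t^2}.
\end{align*}
The right-hand side is locally bounded in $t$, so the exit time is infinite. It\^o's formula gives
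\begin{align*}
d(R_tY_t)=b_{Z_t}(R_tY_t)\,dt+\sqrt\varepsilon\,\bigl[Y_t\,dB_t+(I-Y_tY_t^{\mathrm T})^{1/2}dW'_t\bigr].
\end{align*}
Add Eq.~\eqref{Z}. The sum has drift $b(Z_t+R_tY_t)$, and its martingale part has covariation $\varepsilon Q\,dt$. L\'evy's characterization and uniqueness in law complete the proof.
\end{proof}

\subsection{Algorithm}

Let $[v_t]$ be the sum of the Euclidean norms of the coefficients of $v_t$. Set
\begin{align}
\lambda_t=2\eta_t+2\gamma+[v_t]^2/\gamma,\qquad r_t=\lceil2K\lambda_t/\gamma\rceil .
\end{align}
Since $\eta_t$ and $[v_t]$ are at most $C\Xi_t^{p+6}$, both $\lambda_t$ and $r_t$ are at most $C\Xi_t^g$.

\medskip\noindent\textbf{Algorithm for one sample of the dual}
\begin{enumerate}
\item Generate the environment $(R_t,Z_t)$ for $0\le t\le\tau$.
\item Start with $N_0$ particles and the polynomial $P_0(y)=f(Z_\tau+R_\tau y)$.
\item For $0\le s\le\tau$, put $t=\tau-s$, and let $(N_s,P_s)$ jump as follows:
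\begin{align}
(N,P)\to
\begin{cases}
\Bigl(N-1,\ P+\dfrac{\Lambda P}{\mu_N}\Bigr)&\text{at rate }\dfrac{\varepsilon\mu_N}{2R_t^2},\\[3mm]
\Bigl(N+r_t-1,\ P+\dfrac{v_t\cdot\nabla P}{N\lambda_t}\Bigr)&\text{at rate }N\lambda_t .
\end{cases}
\label{dual}
\end{align}
\item Store $P_\tau$.
\end{enumerate}
None of these steps involves the initial state $x$. The particle number evolves independently of the polynomial, with a linear birth rate and a quadratic death rate. We always have $P_s\in\mathcal P_{N_s}$, and $N=0$ is absorbing. Given $\mathcal F$, the birth sizes and the birth rate per particle are bounded on $[0,\tau]$, so there are only finitely many jumps.

\section{Results}

\subsection{Exact duality and its cost}

\begin{theorem}\label{th:main}
Assume (H), and let $\tau,R_0>0$.
\begin{enumerate}
\item[(a)] Almost surely, $\|P_s\|_\infty\le[P_0]$ for all $s\le\tau$.
\item[(b)] For every $|x|<R_0$,
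\begin{align}
\E_x[f(X_\tau)]=\E\bigl[P_\tau(x/R_0)\bigr].
\end{align}
\item[(c)] Let $\Theta=Ce^{c\tau}(R_0+R_0^{-1})^m$, where $C$ and $c$ are suitable constants independent of $\tau,\varepsilon,R_0$, and $c=0$ if $\beta<0$. Then
\begin{align}
\E\|P_\tau\|_\infty^2\le\Theta,\qquad
\sup_{s\le\tau}\E N_s\le\frac{\Theta}{\varepsilon},\qquad
\E(\text{number of jumps})\le\frac{\Theta\tau}{\varepsilon}.
\end{align}
The updates of the polynomial take at most $\Theta\tau\varepsilon^{-d-1}$ real arithmetic operations on average.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{le:death} and \ref{le:birth}, $\|P_s\|_{N_s}$ is nonincreasing. Apply Eq.~\eqref{norms}.

(b) Fix the environment. Define the linear functional $\varphi_s(P)=\E[P(Y_{\tau-s})\mid\mathcal F]$, with $Y$ as in Lemma~\ref{le:skew}. It\^o's formula gives
\begin{align}
|\varphi_s(P)|\le\|P\|_\infty,\qquad\partial_s\varphi_s(P)=-\varphi_s(\mathcal L_{\tau-s}P).
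\label{phi}
\end{align}
In Eq.~\eqref{dual}, the increments of $P$ multiplied by their rates add up to $\mathcal L_{\tau-s}P$. This also holds at $N=0$, where $P$ is constant. Hence $\varphi_s(P_s)$ is a local martingale for the jump process. By (a) it is bounded, so it is a martingale. Comparing $s=0$ with $s=\tau$ gives
\begin{align*}
\E[f(Z_\tau+R_\tau Y_\tau)\mid\mathcal F]=\E[P_\tau(x/R_0)\mid\mathcal F].
\end{align*}
Both integrands are bounded by $[P_0]\le C\Xi_\tau^{N_0}$, which is integrable by Lemma~\ref{le:env}. Average over the environment and use Lemma~\ref{le:skew}.

(c) The first bound follows from (a) and Lemma~\ref{le:env}, since $m\ge2N_0$. Let $\mathcal G$ be the generator of the particle number in a fixed environment, and omit the index $t$. We have $\mu_N\ge N^2$, and $N^q-(N-1)^q\ge N^{q-1}$ for $N\ge1$. Therefore
\begin{align*}
\mathcal GN^q\le q\lambda r(N+r)^q-\frac{\varepsilon}{2R^2}N^{q+1}.
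\end{align*}
Put $N_*=r+2R^2(1+q2^q\lambda r)/\varepsilon$, so that $N_*\le C\Xi^{2g+2}/\varepsilon$. If $N\ge N_*$, then $\mathcal GN^q\le-N^q$. If $N<N_*$, then $\mathcal GN^q+N^q\le(1+q2^q\lambda r)N_*^q$. In both cases
\begin{align*}
\mathcal GN^q\le-N^q+C\varepsilon^{-q}\,\Xi^m .
\end{align*}
Dynkin's formula, with localization and an average over the environment, yields
\begin{align}
\E(\varepsilon N_s)^q\le N_0^q+C\int_0^se^{-(s-s')}\,\E\,\Xi_{\tau-s'}^m\,ds'\le\Theta .
\label{Nmoment}
\end{align}
This proves the second bound.

The total jump rate is at most $C\varepsilon^{-1}\Xi^g(1+\varepsilon N)^2$. A polynomial in $\mathcal P_N$ has at most $(N+1)^d\le\varepsilon^{-d}(1+\varepsilon N)^d$ coefficients, and an update takes a bounded number of operations per coefficient. Finally,
\begin{align*}
\Xi^g(1+\varepsilon N)^{d+2}\le\Xi^{2g}+(1+\varepsilon N)^q .
\end{align*}
Take expectations and integrate over $s$. Lemma~\ref{le:env} and Eq.~\eqref{Nmoment} give the last two bounds.
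\end{proof}

\subsection{Repair of the signed formula}

The radius also explains what is missing from Eq.~\eqref{formal}. Run the process $n(s)$ of Sec.~III with its original rates, independently of $B$, and put
\begin{align}
\mathcal M=\exp\Bigl(\sqrt\varepsilon\int_0^\tau\frac{|n(\tau-t)|}{R_t}\,dB_t-\frac{\varepsilon}{2}\int_0^\tau\frac{|n(\tau-t)|^2}{R_t^2}\,dt\Bigr).
\end{align}
The stochastic integral is a finite linear combination of increments of $\int dB_t/R_t$.

\begin{theorem}\label{th:signed}
Assume (H) with $Q=I$, and let $|x|<R_0$ and $\tau>0$. For almost every path of $B$, the expectation $\E_n[w(x)\mathcal M]$ converges absolutely, and its value has modulus at most $R_\tau^{|n(0)|}$. Moreover
\begin{align}
\E_x\bigl[X_\tau^{n(0)}\bigr]=\E_B\Bigl[\E_n\bigl[w(x)\mathcal M\bigr]\Bigr].
\label{repaired}
\end{align}
\end{theorem}

\begin{proof}
Fix $B$; constants in this proof may depend on its path and on all parameters. Write $\mathcal L_ty^n=\sum_{n'}G_t(n,n')y^{n'}$. Then
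\begin{align}
G_t(n,n')=G(n,n')R_t^{|n'|-|n|}-\delta_{nn'}\Bigl(|n|h_t+\frac{\varepsilon\mu_{|n|}}{2R_t^2}\Bigr).
\label{Gt}
\end{align}
Let $\psi_s(n')$ be the sum of the weights \eqref{path} over paths from $n(0)$ to $n'$ in time $s$, with $G$ replaced by $G_{\tau-s'}$ at dual time $s'$ and with the monomial omitted.

The drift contributes $O(|n|)$ to each row of $G_t$. Pair annihilation lowers $|n|$ by two and has total weight at most $\varepsilon|n|^2/(2R_t^2)$. Hence, uniformly in $n$ and $t\le\tau$,
\begin{align*}
G_t(n,n)+\sum_{n'\ne n}|G_t(n,n')|\,2^{|n'|-|n|}\le C|n|-\frac{3\varepsilon|n|^2}{8R_t^2}\le C'.
\end{align*}
By induction on the maximal number of jumps, the absolute path weights, multiplied by $2^{|n'|}$ and summed, are at most $2^{|n(0)|}e^{C's}$. So the sums defining $\psi_s(n')$ converge absolutely and decay geometrically in $|n'|$.

Decomposition at the last jump gives $\partial_s\psi_s(n')=\sum_n\psi_s(n)G_{\tau-s}(n,n')$. The entries of $G_t$ grow polynomially, so $\sum_{n'}\psi_s(n')\varphi_s(y^{n'})$ can be differentiated termwise. By Eq.~\eqref{phi}, its derivative vanishes. Thus
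\begin{align}
\E\bigl[(R_\tau Y_\tau)^{n(0)}\mid\mathcal F\bigr]=R_\tau^{|n(0)|}\sum_{n'}\psi_\tau(n')\,(x/R_0)^{n'}.
\label{quenched}
\end{align}

Consider one path on the right-hand side, and let $k(t)=|n(\tau-t)|$. The powers of $R$ in Eqs.~\eqref{Gt} and \eqref{quenched} multiply to $\exp\int_0^\tau k\,d\log R_t$. From Eq.~\eqref{R},
\begin{align*}
k\,d\log R_t-\Bigl(kh_t+\frac{\varepsilon\mu_k}{2R_t^2}\Bigr)dt=\frac{\sqrt\varepsilon\,k}{R_t}\,dB_t-\frac{\varepsilon k^2}{2R_t^2}\,dt .
\end{align*}
The path therefore contributes its original weight \eqref{path} times $\mathcal M$, and Eq.~\eqref{quenched} equals $\E_n[w(x)\mathcal M]$. The bound follows from $|Y_\tau|<1$, and Eq.~\eqref{repaired} follows from Lemma~\ref{le:skew}.
\end{proof}

For a fixed dual path, $\mathcal M$ is the Girsanov density that adds the drift $\varepsilon k(t)/R_t$ to $R$. The modified radius still reaches neither $0$ nor $\infty$, so $\E_B\mathcal M=1$. Equation~\eqref{formal} is thus what results from exchanging the two expectations in Eq.~\eqref{repaired}. Theorem~\ref{th:div} shows that this exchange is not allowed.

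\subsection{Steady states and filtering}

In the classical dualities, stationary moments are read off when the dual is absorbed. The same holds here, with no assumption of detailed balance.

\begin{corollary}
Assume (H) with $Q=I$ and $\beta<0$. Run the dual for all $s\ge0$ in the stationary environment. It reaches $N=0$ almost surely, and the constant $P_\infty$ that remains satisfies $\E P_\infty=\int f\,d\pi$, where $\pi$ is the invariant law of Eq.~\eqref{sde}.
\end{corollary}

\begin{proof}
The radius is reversible, with stationary density proportional to $R^{\nu+2\alpha/\varepsilon}e^{\beta R^2/(2\varepsilon)}$, under which $\E\,\Xi_0^m<\infty$. We may therefore use one stationary copy $\widehat R_s$ in place of $R_{\tau-s}$ for all $\tau$. The pair $(\widehat R_s,N_s)$ is Markov, and its laws are tight by Eq.~\eqref{Nmoment}.

From any compact set of states with $N\ge1$, absorption within unit time has probability bounded below. Indeed, with probability bounded below the radius stays in a larger compact interval, and $N$ deaths then occur in that time before any birth. The probabilities of visiting this set at the integer times are therefore summable. Tightness now shows that absorption is certain.

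Theorem~\ref{th:main}(b), averaged over $R_0$, gives $\E_0f(X_\tau)=\E P_\tau(0)$. The right-hand side tends to $\E P_\infty$ by part (a) and dominated convergence. The left-hand side tends to $\int f\,d\pi$, because the diffusion is elliptic and dissipative, hence ergodic with bounded moments \cite{Khasminskii}.
\end{proof}

A Gaussian initial law is not supported in a ball, so for the filter we randomize $R_0$. Draw $\zeta\ge0$ with $\Pr(\zeta>z)=(1+z)^{-m}$, run the algorithm with $R_0=\sqrt{1+\zeta}$, and store
\begin{align}
\widehat u(x)=(1+|x|^2)^m\,\mathbf 1\{|x|^2<\zeta\}\,P_\tau(x/R_0).
\end{align}
Since $\E R_0^m<\infty$, the bounds of Theorem~\ref{th:main}(c) survive this randomization. With $N_0=2$, one sequence of jumps serves all first and second moments. Let $\widehat u_M$ be the mean of $M$ independent copies. The forecast step then needs only Gaussian integrals of polynomials over balls.

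\begin{corollary}
Assume (H). Let $\mathcal K$ be a family of Gaussian laws whose means and positive definite covariances range over a compact set. Then
\begin{align}
\E\sup_{\omega\in\mathcal K}\Bigl|\int(\widehat u_M-u)\,d\omega\Bigr|^2\le\frac{C_{\mathcal K}\,e^{c\tau}}{M},
\label{uniform}
\end{align}
with $c=0$ if $\beta<0$. For a fixed finite record of measurements and a nondegenerate Gaussian initial law, the filter that reuses $\widehat u_M$ at every step differs from the exact-moment filter by $O(M^{-1/2})$ in probability.
\end{corollary}

\begin{proof}
Conditioning on $\zeta$ in Theorem~\ref{th:main} gives $\E\widehat u(x)=u(x)$ and $\E\widehat u(x)^2\le Ce^{c\tau}(1+|x|^2)^{2m}$ for all $x$. The densities in $\mathcal K$ have a common bound $C'e^{-c'|x|^2}$ with $c'>0$. By Jensen's inequality, the supremum is at most $C'\int|\widehat u_M-u|^2e^{-c'|x|^2}dx$. Taking the expectation proves Eq.~\eqref{uniform}.

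The function $u$ has polynomial growth, so the exact forecast is a smooth function of the mean and the positive definite covariance. The forecast covariance is positive definite because $X_\tau$ has a density. The Kalman update is also smooth and preserves positive definiteness. Take for $\mathcal K$ a compact neighborhood of the finitely many states of the exact-moment filter, and argue by induction over the measurements.
\end{proof}

\section{Concluding remarks}

For dissipative systems satisfying (H), the mean number of jumps in a duality-based pre-calculation grows at most linearly with the observation interval, whether or not the motion is chaotic. For initial states in a fixed ball, a root-mean-square error $\delta$ needs $O(\tau\varepsilon^{-1}\delta^{-2})$ jumps in total.

Instability does force some dependence on the noise. For $|y|\le1/2$, Bernstein's inequality gives $|\nabla P(y)|\le2\deg P\,\|P\|_\infty$. Consider any representation of $\E_xX_\tau$ on a fixed ball as the mean of a random polynomial. If the degree and the supremum norm had second moments bounded uniformly in both $\tau$ and $\varepsilon$, then letting $\varepsilon\to0$ would make the deterministic flow Lipschitz on the half-size ball, uniformly in time. This is impossible when an orbit starting inside that ball has a positive Lyapunov exponent. We have not proved that the power $\varepsilon^{-1}$ is optimal.

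The results have several limitations. The operation count covers the updates of the polynomial, but not the generation of the environment and the jump times, nor rounding errors. The constants involve high powers of the radius and of $\nu$, and $\nu$ is exponential in $d$. We therefore make no claim that the present form outperforms the ensemble Kalman filter. For the Van der Pol model $\beta>0$, so our bounds are finite for every $\tau$ but grow exponentially. The exact-moment filter is itself a Gaussian approximation to the optimal filter. Degenerate noise, multiplicative noise, and general anisotropic noise with $p\ge3$ remain open.

\end{document}
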